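# THE IRREDUCIBLE CONFOUNDING EFFECT IN CONTEXTUAL STOCHASTIC OPTIMIZATION WITH BINARY PROXIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Historical decisions often depend on confounders that were recorded only through noisy proxies. The usual remedy estimates the confounders of each record and conditions on the estimates. We ask how much of the confounding effect *any* method can remove. For $m$ continuous confounders, $b$ binary proxies with unknown generic loadings, and $n\ge b^C$ records, we determine up to constants the minimax regret against the best proxy-based policy. Let $s$ be the combined smoothness of the utility and the historical policy. The regret is $(b\log n)^{-s/2}$ while $\log n\le b$, passes through an intermediate regime, and levels off at $2^{-bs/m}$. No $b$-bit measurement of the confounders, even a noiseless one, has a floor of smaller order. In contrast, conditioning on estimated confounders leaves regret of order at least $b^{-\min(s,2)/2}$ with unlimited data, and repeated loadings raise the floor to $b^{-s}$.

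## 1 INTRODUCTION

A decision-maker (DM) who learns prices or treatments from past records must account for how the past decisions were chosen. Weighted sample average approximation (wSAA) does so when all confounders are observed (Bertsimas & Kallus, 2020). The proxy-matrix framework (Anonymous, n.d.) treats the case in which only noisy proxies are observed. It estimates the confounders by exponential family matrix completion and applies wSAA to the estimates.

That framework has two benchmarks. The full-information (FI) model sees the current confounders, and the partial-information (PI) model sees only their proxies. The gap between them is the same for every method, and it would persist if the historical decisions had been randomized. The loss due to confounding is the remaining regret, measured against the PI-model. Its minimax size does not appear to have been studied. Since $b$ proxies locate the confounders only to within $b^{-1/2}$, one might expect a floor that is polynomial in $b$. We show that the floor is exponentially small, and we determine how much data is needed to approach it.

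In causal inference, Kallus et al. (2018) introduced matrix completion for proxies and analyzed it for linear outcomes. Exact identification from proxies uses completeness conditions (Miao et al., 2018), which fail for finitely many binary proxies of a continuous confounder. Ghassami et al. (2023) give bounds without completeness. Opocher (2026) bounds the welfare loss from targeting on a noisy trait, which is analogous to the FI–PI gap.

The closest rates concern mixtures. For $b$ tosses of a coin with random bias, the bias distribution can be learned in Wasserstein distance at rate $1/b$ when $b\lesssim\log n$ (Tian et al., 2017), and at rate $(b\log n)^{-1/2}$ for a range of larger $b$ (Vinayak et al., 2019). That setting has one latent dimension and known, equal loadings. In panel models, Davezies et al. (2021) and Beyhum et al. (2026) obtain rapidly vanishing ambiguity for averages of known, very smooth functions. Our utility is unknown and has finite smoothness, and for it equal loadings allow only polynomial decay. Cui & Xu (2026) show, for general links, that unknown loadings are not exactly identified but are determined up to $\exp(-c\log^2b)$. Our proof needs a much stronger bound for generic logistic loadings, which we establish along the way.

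Our contributions are as follows:

- We bound from below the regret of conditioning on any statistic of the proxies (Theorem 1) and the regret of every method (Theorem 2).
- We give a two-step method that matches the second bound without knowing the loadings (Theorems 3 and 4). We also find the rates under repeated loadings and missing values (Theorem 5).

## 2 CONTEXTUAL OPTIMIZATION MODEL AND CONFOUNDING REGRET

### 2.1 THE PARTIAL-INFORMATION BENCHMARK

The confounders $x\in\mathbb X=[-1,1]^m$ have density $\rho$. The decision set $\mathbb Q\subset[0,1]^p$ is compact and has at least two points. It carries a probability measure $\lambda$ with $\lambda(B_\epsilon(q))\ge c\epsilon^p$ for $q\in\mathbb Q$ and $\epsilon\le1$. Finite price lists and boxes are examples.

The utility $\pi(q;y(q))$ lies in $[0,1]$, and $f_q(x)=\mathbb E[\pi(q;y(q))\mid x]$. Given $x$, the historical decision has density $a_q(x)$ with respect to $\lambda$. The proxies, the historical decision and the potential outcomes are independent given $x$. Fix $\alpha>0$, $\beta\ge0$ and $0<\kappa\le2^{-m-1}$, and put $s=\alpha+\beta$.

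**Assumption 1 (Proxy Generation)** *The loading matrix $V=(v_1,\dots,v_b)\in\mathbb R^{m\times b}$ satisfies $|v_j|\le1$ and $VV^\top\succeq\kappa bI$. Given $x$, the proxies $z\in\{\pm1\}^b$ have probability*
$$k_z(x)=\prod_j\frac{e^{z_jv_j\cdot x}}{2\cosh(v_j\cdot x)}=2^{-b}e^{x\cdot Vz-\psi(x)},\qquad\psi(x)=\sum_j\log\cosh(v_j\cdot x).\tag1$$

This is the Bernoulli case of the proxy-matrix model.

**Assumption 2 (Utility and Historical Decisions)** *(i) $\kappa\le\rho\le1/\kappa$ on $\mathbb X$. (ii) The functions $f_q$ and $a_q$ are defined on $\mathbb R^m$, with $0\le f_q\le1$ and $a_q\ge\kappa$. Their Hölder norms satisfy $\|f_q\|_{C^\alpha},\|a_q\|_{C^\beta}\le1/\kappa$, and both are $1/\kappa$-Lipschitz in $q$.*

Here $C^1$ means bounded and Lipschitz, and $C^0$ means bounded and measurable. Let $\Theta$ be the set of instances $\theta=(V,\rho,a,f)$ satisfying both assumptions, and let $\Theta(V)$ contain those with loadings $V$.

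The data are $n$ independent records $(z_i,q_i,u_i)$ with law $\mathsf P_\theta$, where $u_i$ is the realized utility. We take $u_i$ to be binary. This loses nothing in the upper bounds, since $u_i$ can be replaced by a Bernoulli draw with mean $u_i$. The lower bounds use $\pi(q;y)=y\in\{0,1\}$.

A policy $d$ maps $z$ to a possibly random decision and has value $U_\theta(d)=\mathbb Ef_{d(z)}(x)$. The largest value is the expected optimum of the PI-model. Define
$$\mathcal R_\theta(d)=\max_{d'}U_\theta(d')-U_\theta(d),\qquad\mathcal M_n(V)=\inf_{\hat d}\sup_{\theta\in\Theta(V)}\mathbb E\,\mathcal R_\theta(\hat d).$$
The infimum ranges over all data-driven policies, including those that know $V$. Constants $c,C>0$ may change between occurrences. They depend only on $m,\alpha,\beta,\kappa,\mathbb Q,\lambda$ and the parameters $\sigma,\omega$ introduced below.

### 2.2 REGRET OF CONDITIONING

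A *conditioning rule* chooses a statistic $T=T(z)$ and maximizes $\mathbb E[u\mid T,q]$ over $q$. This is the population target of wSAA with features $T$. It covers the raw proxies. It also covers matrix completion, because the estimated confounders are a function of $z$ once the loadings have been fitted.

**Theorem 1 (Regret Bound for Conditioning Rules)** *Let $b\ge4$ and let $V$ satisfy Assumption 1. There is $\theta\in\Theta(V)$ on which every conditioning rule has regret at least $c\,b^{-\min(s,2)/2}$.*

### 2.3 REGRET THAT NO METHOD AVOIDS

Let $\Sigma(V)=\{Vz:z\in\{\pm1\}^b\}$ be the set of signed sums of the loadings, and define
$$N_b(L)=\begin{cases}\sqrt{bL},&L\le b,\\ L/\log(eL/b),&L\ge b.\end{cases}$$

**Theorem 2 (Irreducible Confounding Effect)** *For every $n\ge3$ and every $V$ satisfying Assumption 1,*
$$\mathcal M_n(V)\ge c\,\min\{N_b(\log n),\,|\Sigma(V)|^{1/m}\}^{-s}.$$
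*The lower bound $c\,2^{-bs/m}$ also holds if (1) is replaced by any fixed measurement of $x$ with $2^b$ outcomes.*

In particular, no method has vanishing worst-case regret for fixed $b$. The convergence statements of Anonymous (n.d.) concern a different regime. They assume that the matrix of natural parameters has bounded operator norm, which fails under Assumptions 1 and 2.

## 3 DISTRIBUTION-BASED DECISION-MAKING FRAMEWORK

### 3.1 STRUCTURE OF THE SIGNED SUMS

By (1), the frequency of a pattern $z$ reveals a Laplace transform at the point $Vz$. When loadings repeat, these points coincide. Otherwise there can be exponentially many of them.

**Definition 1** *The matrix $V$ is $\sigma$-generic if $\Sigma(V)$ contains (i) at least $\sigma2^b$ points at mutual distances at least $\sigma\sqrt b\,2^{-b/m}$, and (ii) at least $\sigma b^{2m}$ points at mutual distances at least $1/b$.*

**Proposition 1 (Random Loadings Are Generic)** *Let the $v_j$ be independent draws from a bounded density $\nu$ on the unit ball, and let $\eta>0$. There are $\kappa=\kappa(\nu)>0$ and $\sigma=\sigma(\nu,\eta)>0$ such that, for all large $b$, with probability at least $1-\eta$ the matrix $V$ satisfies Assumption 1 and is $\sigma$-generic.*

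This is an elementary relative of the exponential density of random subset sums (Lueker, 1998).

### 3.2 THE TWO-STEP METHOD

***Step 1. Fit the law of the records.*** Let $\epsilon_n=n^{-1/(2m+2p+6)}$. Choose a smallest set of instances $\theta_1,\theta_2,\dots$ whose laws form an $\epsilon_n$-net of $\{\mathsf P_\theta:\theta\in\Theta\}$ in $L^1$. Let $\mathcal A$ consist of the sets on which the density of one $\mathsf P_{\theta_i}$ exceeds that of another. Let $\hat\theta$ be the net point minimizing $\max_{E\in\mathcal A}|\mathsf P_{\theta_i}(E)-\mathsf P_n(E)|$, where $\mathsf P_n$ is the empirical law. This is the estimator of Yatracos (1985).

***Step 2. Solve the fitted PI-model.*** Set
$$\hat d(z)\in\arg\max_{q\in\mathbb Q}\int\hat f_q(x)\,\hat k_z(x)\,\hat\rho(x)\,dx.\tag2$$

The method never estimates the confounders of an individual record.

## 4 THEORETICAL GUARANTEE

The instance $\theta$ is not identified. However, all instances that fit the records nearly agree on the value of every policy.

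**Theorem 3 (Stability of Policy Values)** *Let $b\ge C$ and $L\ge C\log b$, and let $\theta,\theta'\in\Theta$ satisfy $\|\mathsf P_\theta-\mathsf P_{\theta'}\|_1\le e^{-L}$. Suppose that either (a) $V$ is $\sigma$-generic and $L\le b2^{b/m}$, or (b) $V=V'$ and $L\le b$. Then*
$$\sup_d|U_\theta(d)-U_{\theta'}(d)|\le C\,N_b(L)^{-s}.$$

**Theorem 4 (Minimax Regret)** *Let $b\ge C$ and $n\ge b^C$, and let $V$ be $\sigma$-generic and satisfy Assumption 1. The policy (2), which does not use $V$, satisfies*
$$\sup_{\theta\in\Theta(V)}\mathbb E\,\mathcal R_\theta(\hat d)\;\asymp\;\mathcal M_n(V)\;\asymp\;\min\{N_b(\log n),\,2^{b/m}\}^{-s}.$$

Theorem 4 has three regimes.

| Sample size | Order of the minimax regret |
|---|---|
| $C\log b\le\log n\le b$ | $(b\log n)^{-s/2}$ |
| $b\le\log n\le b2^{b/m}$ | $\big(\log(eb^{-1}\log n)/\log n\big)^s$ |
| $\log n\ge b2^{b/m}$ | $2^{-bs/m}$ |

Conditioning is suboptimal in all three. At polynomial sample sizes it loses a factor of at least $(\log n)^{s/2}$, and also a power of $b$ if $s>2$. With unlimited data, regret $\varepsilon$ requires exactly $(m/s)\log_2(1/\varepsilon)+O(1)$ generic proxies, whereas conditioning requires at least $c\,\varepsilon^{-2/\min(s,2)}$. Reaching the floor takes doubly exponentially many records. At smaller sample sizes, the obstacle is therefore sampling error rather than the failure of identification.

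**Theorem 5 (Repeated Loadings and Missing Values)** *Let $b\ge C$ and $n\ge b^C$, and let $V$ satisfy Assumption 1.*

*(a) $\mathcal M_n(V)\le C(b\min\{\log n,b\})^{-s/2}$. This order is exact if $V$ has only $m$ distinct columns.*

*(b) Suppose that each proxy is observed independently with known probability $\omega>0$, both in the records and at decision time. Define policies and regret accordingly, and let $O$ be the random set of observed coordinates. If $V$ is $\sigma$-generic and the submatrix $V_O$ satisfies Definition 1(i) with probability at least $1/2$, then the rate of Theorem 4 is unchanged and is attained without knowing $V$.*

Random loadings also satisfy the extra condition in (b) with probability at least $1-\eta$; see Appendix A.2.

## 5 CONCLUSION

With enough records, $b$ noisy generic bits remove confounding as well as the best $b$ noiseless bits, up to a constant factor. The gain comes from the diversity of the loadings, and conditioning on estimated confounders cannot realize it. Our results are statistical: Step 1 is a finite search, and we do not claim that it is efficient. We do not treat sample sizes below $b^C$, other proxy distributions, or historical policies without overlap.

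## REFERENCES

- Anonymous (n.d.). A proxy matrix-based framework for contextual stochastic optimization under confounding effect. Manuscript.
- Bertsimas & Kallus (2020). From predictive to prescriptive analytics. *Management Science* 66.
- Beyhum, Dhaene, Pakel & Weidner (2026). Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037.
- Brudnyi & Ganzburg (1973). On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.* 7.
- Cui & Xu (2026). Identifiability of latent variable models with flexible latent distributions. arXiv:2611.23052.
- Davezies, D'Haultfœuille & Laage (2021). Identification and estimation of average marginal effects in fixed effects logit models. arXiv:2105.00879.
- Devroye & Lugosi (2001). *Combinatorial Methods in Density Estimation.* Springer.
- Ghassami, Zhang, Shpitser & Tchetgen Tchetgen (2023). Partial identification of causal effects using proxy variables. arXiv:2304.04374.
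- Han, Jiao & Weissman (2018). Local moment matching. *COLT.*
- Kallus, Mao & Udell (2018). Causal inference with noisy and missing covariates via matrix factorization. *NeurIPS.*
- Lueker (1998). Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Structures & Algorithms* 12.
- Miao, Geng & Tchetgen Tchetgen (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* 105.
- Opocher (2026). Better measurement or larger samples? arXiv:2604.07181.
- Robins, Tchetgen Tchetgen, Li & van der Vaart (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3.
- Tian, Kong & Valiant (2017). Learning populations of parameters. *NeurIPS.*
- Vinayak, Kong, Valiant & Kakade (2019). Maximum likelihood estimation for learning populations of parameters. *ICML.*
- Wongkew (1993). Volumes of tubular neighbourhoods of real algebraic varieties. *Pacific J. Math.* 159.
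- Yatracos (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13.
- Yomdin (2011). Remez-type inequality for discrete sets. *Israel J. Math.* 186.

## APPENDIX

## A PROOFS

Write $R=2^{b/m}$, $N=N_b(L)$ and $\Lambda=\min(L,N)$. The function $N_b$ is increasing, $N_b(cL)\ge cN_b(L)$ for $c\le1$, and $N_b(bR)\asymp R$. Since $\log w\le\sqrt w$,
$$b\le N\le L\quad\text{and}\quad L/2\le N\log(eN/b)\le L\qquad\text{when }L\ge b.\tag3$$
We have $\mathbb E[Vz\mid x]=\nabla\psi(x)$, and $cbI\preceq\nabla^2\psi\preceq bI$ on $\mathbb X$. Comparing product measures one coordinate at a time gives
$$\sum_z|k^V_z(x)-k^{V'}_z(x')|\le\sum_j|v_j\cdot x-v'_j\cdot x'|.\tag4$$

### A.1 PROOFS OF SECTION 2

Let $h(q)$ be a coordinate of $q$ that is nonconstant on $\mathbb Q$, centered so that $\int h\,d\lambda=0$. Both proofs use the uniform density $\rho$ and
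$$a_q(x)=1+\varepsilon J^{-\beta}h(q)g(x).$$
Here $J\ge1$, $|g|\le1$, and the derivatives of $g$ of order $k$ are $O(J^k)$. For a small constant $\varepsilon$, all instances below satisfy Assumption 2.

*Proof of Theorem 1.* Let $g=\sin(Jx_1)$, with $J=1$ if $s\ge2$ and $J=\sqrt b$ otherwise. Let $\mathcal G$ be the set of $z$ such that $|Vz-\nabla\psi(x_0)|\le2\sqrt b$ for some $x_0\in[-\frac12,\frac12]^m$. Chebyshev's inequality with $x_0=x$ gives $\mathbb P(\mathcal G)\ge2^{-m-1}$.

For $z\in\mathcal G$ and $y=\sqrt b(x-x_0)$,
$$-2|y|-|y|^2/2\le\log\frac{k_z(x)}{k_z(x_0)}\le2|y|-c|y|^2.$$
So the posterior density of $y$ is at least $c$ on the unit ball, and $\operatorname{Var}(g\mid z)\ge cJ^2/b$. For every statistic $T$, it follows that $\operatorname{Var}(g\mid T)\ge c(J^2/b)\,\mathbb P(\mathcal G\mid T)$. With probability at least $2^{-m-2}$ we have $\mathbb P(\mathcal G\mid T)\ge2^{-m-2}$, and then $\operatorname{Var}(g\mid T)\ge\tau:=cJ^2/b$.

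Set $f_q=\frac12+\varepsilon J^{-\alpha}g-\delta h(q)$ with $\delta=\varepsilon^2J^{-s}\tau/4$. The optimal policy minimizes $h$. The objective $\mathbb E[u\mid T,q]=\mathbb E[a_qf_q\mid T]/\mathbb E[a_q\mid T]$ is a function of $h$ with derivative
$$-\delta+\frac{\varepsilon^2J^{-s}\operatorname{Var}(g\mid T)}{(1+\varepsilon J^{-\beta}h\,\mathbb E[g\mid T])^2}.$$
This is positive when $\operatorname{Var}(g\mid T)\ge\tau$, so on that event the rule maximizes $h$. Its regret is at least $c\delta\ge cJ^{2-s}/b$. $\square$

*Proof of Theorem 2.* Suppose that a space $\mathcal F$ of bounded measurable functions, of dimension at most $K$, contains functions $\tilde k_z$ with
$$\sup_{x\in\mathbb X}\sum_z|k_z(x)-\tilde k_z(x)|\le1/n.\tag5$$
We first show that $\mathcal M_n\ge cK^{-s/m}$. As in Robins et al. (2009), the same bumps perturb the utility and the historical policy.

Split $\mathbb X$ into $J^m$ equal cubes, where $J=\lceil(2K)^{1/m}\rceil$. Inside cube $i$, place a rescaled copy $g_i$ of a fixed smooth bump of height one. Choose an extreme point of the polytope of $w\in[-1,1]^{J^m}$ for which $g=\sum w_ig_i$ is orthogonal to $\mathcal F$. At most $K$ of its coordinates differ from $\pm1$, so $\int g^2\rho\ge c$. Define two instances by
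$$f_q^\pm=\tfrac12\pm\varepsilon J^{-\alpha}g/a_q.$$
Since $a_qf_q^\pm=a_q/2\pm\varepsilon J^{-\alpha}g$, condition (5) gives $\|\mathsf P_+-\mathsf P_-\|_1\le4\varepsilon/n$. The two laws of the sample are thus within total variation $2\varepsilon$.

Every policy has $U_+(d)+U_-(d)=1$. Fix $q,q'$ with $h(q)<h(q')$. The corresponding constant policies satisfy
$$U_+(q)+U_-(q')=1+\varepsilon^2J^{-s}(h(q')-h(q))\int\frac{g^2\rho}{a_qa_{q'}}\ge1+cJ^{-s}.$$
Hence $\mathcal R_+(d)+\mathcal R_-(d)\ge cJ^{-s}$ for every $d$. Integrating against the minimum of the two sample laws proves the claim.

It remains to choose $\mathcal F$. The span of the $k_z$ has dimension at most $|\Sigma(V)|$, and at most $2^b$ for any measurement with $2^b$ outcomes.

For the other bound, let $L=\log n$. Fix $x_0$ and put $W_z=(x-x_0)\cdot(Vz-\nabla\psi(x_0))$. By convexity, $k_z(x)=k_z(x_0)e^{W_z-B(x)}$ with $B\ge0$ independent of $z$. Replace $e^{W_z}$ by its Taylor polynomial of degree less than $D$. The resulting functions span a space of dimension at most $D^m$. For any $t\ge1$, the sum in (5) is at most
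$$t^{-D}\sum_zk_z(x_0)e^{t|W_z|}.$$

If $L\le b$, do this separately on $C(b/L)^{m/2}$ cubes of diameter at most $\sqrt{L/b}$, with $t=e$ and $D=\lceil6L\rceil$. Hoeffding's lemma bounds the error by $2e^{e^2L/2-D}\le e^{-L}$.

If $L\ge b$, use $x_0=0$, $D=\lceil e^{1+\sqrt m}N\rceil$ and $t=D/b$. Since $|W_z|\le b\sqrt m$, the error is at most $(e^{\sqrt m}b/D)^D\le(eN/b)^{-2N}\le e^{-L}$, by (3).

In both cases $K\le CN^m$. $\square$

### A.2 PROOF OF SECTION 3

*Proof of Proposition 1.* Constants here may depend on $\nu$. Assumption 1 follows from the law of large numbers.

A signed sum of $k$ columns has density at most $Ck^{-m/2}$. For $k\ge2$ this follows by Fourier inversion, because $\hat\nu\in L^2$ and $|\hat\nu(\xi)|\le e^{-c\min(|\xi|^2,1)}$. Join $z\ne z'$ by an edge if $|Vz-Vz'|<\sqrt b/R$. The expected average degree is at most
$$C2^{-b}\sum_{k\ge1}\binom bk(b/k)^{m/2}\le C.$$
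By Markov's inequality and Turán's theorem, with probability at least $1-\eta/8$ there is an independent set of size $c\eta2^b$. This proves (i). Applying the same bound to each $V_O$, and then Fubini's theorem and Markov's inequality, gives the extra condition of Theorem 5(b) with probability at least $1-\eta/4$.

For (ii), let constants depend on $\eta$ too. Apply (i) and Chebyshev's inequality to the first $b_1=\lfloor b/2\rfloor$ columns. We get $c2^{b_1}$ sums in a ball of radius $C_*\sqrt b$, separated by $c\sqrt b\,2^{-b_1/m}$. A ball of radius $1/b$ contains at most $C2^{b_1}b^{-3m/2}$ of them. Hence $cb^{3m/2}$ of them are $1/b$-separated.

With probability tending to one, the other columns satisfy $\sum_j|v_j\cdot w|\ge\sum_j(v_j\cdot w)^2\ge cb$ for all unit vectors $w$. The convex hull of their signed sums then contains a ball of radius $cb$. By independent random rounding, each point of this hull is within $\sqrt b$ of a signed sum. So $cb^{m/2}$ of these sums are $3C_*\sqrt b$-separated. Adding the two families proves (ii). $\square$

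### A.3 PROOFS OF SECTION 4

Throughout, $L\ge C_0\log b$, where $C_0$ and then $b$ are sufficiently large.

Any $(1-\kappa/2)b$ columns of $V$ satisfy $\sum v_jv_j^\top\succeq\kappa bI/2$. By the Cauchy–Binet formula, some $m$ of them form a matrix with smallest singular value at least $c$. Call such an index set a *basis*. Greedy selection gives $cb$ disjoint bases.

The first lemma follows Yomdin's (2011) argument for the discrete Remez inequality.

**Lemma 1** *Let $E$ be a subset of the real ball $B(t_0,r_0)$ with at least $\eta K^m$ points, at mutual distances at least $r_0/K$. Let $H$ be holomorphic with $|H|\le M$ on the complex ball $B(t_0,\varrho)$. For integers $1\le D\le c_\eta K$ and for $r_0\le r\le\varrho/2$,*
$$\sup_{t\in\mathbb C^m,\ |t-t_0|\le r}|H(t)|\le(C_\eta r/r_0)^D\Big(\max_E|H|+M(r_0/\varrho)^D\Big).$$
*The constants depend only on $m$ and $\eta$.*

*Proof.* Take $t_0=0$ and $r_0=1$. We use two published facts about a nonzero real polynomial $Q$ of degree at most $k$ on the real ball $B_2$ of radius 2.

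- The $\epsilon$-neighborhood of its zero set in $B_2$ has volume at most $C\sum_{j=1}^m(k\epsilon)^j$ (Wongkew, 1993).
- For measurable $S\subset B_2$, $\sup_{B_2}|Q|\le(4m\operatorname{vol}B_2/\operatorname{vol}S)^k\sup_S|Q|$ (Brudnyi & Ganzburg, 1973).

Let $P$ be the Taylor polynomial of $H$ of degree less than $D$. Cauchy's estimate on complex lines gives $|H-P|\le2M(|t|/\varrho)^D$ for $|t|\le\varrho/2$. Let $\delta>\max_E|P|$.

The real balls of radius $1/(2K)$ about the points of $E$ are disjoint and have total volume at least $c\eta$. By the first fact, applied to $|P|^2-\delta^2$, at least half of them avoid $\{|P|=\delta\}$. On those balls $|P|<\delta$. The second fact, applied to $|P|^2$, gives $|P|\le C_\eta^D\delta$ on $B_2$. Bernstein's growth inequality, applied in each coordinate, gives $|P|\le(C_\eta r)^D\delta$ on the complex ball of radius $r$. Let $\delta\downarrow\max_E|P|$ and add the Taylor remainders. $\square$

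Next we show that the proxies determine latent frequencies up to order $N$. Let $\mathbb B$ be a real ball of constant radius about the origin.

**Lemma 2** *Let $\mu$ be a signed measure on $\mathbb B$ with total variation at most $C$ and $\sum_z|\int k_z\,d\mu|\le e^{-L}$. Suppose that $L\le b$, or that $V$ is $\sigma$-generic and $L\le bR$. Then*
$$\Big|\int e^{\zeta\cdot x}d\mu\Big|\le Ce^{-c\Lambda}\qquad\text{for }\zeta\in\mathbb C^m,\ |\operatorname{Re}\zeta|\le\sqrt m,\ |\zeta|\le cN.\tag6$$

*Proof.* **Case 1: $L\ge C_1b$, for a large constant $C_1$.** The entire function $H(t)=\int e^{t\cdot x-\psi(x)}d\mu$ satisfies $|H(t)|\le Ce^{C|t|}$ and $|H(Vz)|\le2^be^{-L}\le e^{-L/2}$. We apply Lemma 1 with $t_0=0$.

If $L\le b^2$, use Definition 1(ii), with $r_0=b$ and $K=b^2$. If $L>b^2$, use Definition 1(i), with $r_0=C\sqrt b$ and $K\asymp R$. Chebyshev's inequality keeps half of those points in the ball. In both cases $N\le CK$. Also $\log(N/r_0)\le2\log(eN/b)$, because $N\ge b^{3/2}$ in the second case.

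Take $D=\lfloor c_1N\rfloor$, $\varrho=D$ and $r=c_2D$, where $c_1,c_2$ are small and independent of $C_1$. By (3),
$$\sup_{|t|\le c_2D}|H|\le(D/r_0)^De^{-L/2}+Ce^{-D}\le e^{-L/4}+Ce^{-D}.$$
Choose $C_1$ so that $c_2D\ge2b$. Since $e^{\psi(x)}=2^{-b}\sum_ze^{x\cdot Vz}$,
$$\int e^{\zeta\cdot x}d\mu=2^{-b}\sum_zH(Vz+\zeta).$$
This proves (6) for $|\zeta|\le c_2D/2$.

**Case 2: $L\le C_1b$.** This case does not use genericity. We build a nearly unbiased estimator of $g(x)=e^{\zeta\cdot x}$ by expanding around a pilot estimate, in the spirit of local moment matching (Han et al., 2018).

Let $D=\lfloor c_3L\rfloor$. Form disjoint unions of bases $I_0,\dots,I_D$ with $|I_0|\ge cb$ and $|I_i|\ge cb/D$. Put
$$Y_i=|I_i|^{-1}\sum_{j\in I_i}z_jv_j,\qquad\gamma_i(x)=\mathbb E[Y_i\mid x]=|I_i|^{-1}\sum_{j\in I_i}v_j\tanh(v_j\cdot x).$$
The $\gamma_i$ are holomorphic and bounded for $|\operatorname{Im}x|\le1$, and $cI\preceq\nabla\gamma_i\preceq I$ on $\mathbb B$. Let $\hat x$ minimize $|Y_0-\gamma_0(\cdot)|$ over $\mathbb B$. Then $|\hat x-x|\le C|Y_0-\gamma_0(x)|$, so Hoeffding's inequality gives
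$$\mathbb E\big[|\hat x-x|^k\mid x\big]\le(Ck/b)^{k/2}.\tag7$$

Consider the complex polydisc of radius $r=C_2\sqrt{D/b}$ about $\hat x$, with supremum norm $\|\cdot\|$. We choose $C_2$ large, and then $c_3$ so small that $r$ is below a small constant. On the polydisc,
$$\varphi_i(x):=\gamma_i(x)-\gamma_i(\hat x)=J_i(x)(x-\hat x),$$
where the averaged Jacobian $J_i=\nabla\gamma_i(\hat x)+O(r)$ has a bounded holomorphic inverse.

Telescoping over coordinates writes any bounded holomorphic $F$ as $F(\hat x)+\sum_l(x_l-\hat x_l)F_l$, and Schwarz's lemma gives $\|F_l\|\le2\|F\|/r$. Therefore, for each $i$,
$$F=F(\hat x)+\sum_l\varphi_{i,l}\tilde F_l,\qquad\sum_l\|\tilde F_l\|\le C\|F\|/r.$$
Apply this to $g$ with $i=1$, then to the resulting coefficient functions with $i=2$, and so on. Let $G=Ce^{\sqrt m|\zeta|r}$, which bounds $g$ on both $\mathbb B$ and the polydisc. We obtain tensors $A_k$, depending on $\hat x$, with entrywise norm $\|A_k\|_1\le G(C/r)^k$ and
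$$\Big|g(x)-\sum_{k<D}\langle A_k,\varphi_1(x)\otimes\dots\otimes\varphi_k(x)\rangle\Big|\le G\,(C|x-\hat x|/r)^D.\tag8$$
Inequality (8) also holds on the rest of $\mathbb B$. There $|x-\hat x|\ge r$ and $|\varphi_i|\le|x-\hat x|$, so each term can be bounded separately.

Define $\hat g(z)$ by replacing each $\varphi_i(x)$ in the sum by $Y_i-\gamma_i(\hat x)$. The blocks are independent given $x$. So for large $C_2$, (7) and (8) give $|\mathbb E[\hat g\mid x]-g(x)|\le Ge^{-D}$. Moreover,
$$\mathbb E\big[|Y_i-\gamma_i(\hat x)|^2\mid x,\hat x\big]\le C(r^2+|x-\hat x|^2).$$
With (7) and Minkowski's inequality, this gives $\mathbb E[|\hat g|^2\mid x]\le G^2C^D$. Applying Cauchy–Schwarz to $\sum_z\hat g(z)\int k_z\,d\mu$ yields
$$\Big|\int g\,d\mu\Big|\le CG\big(e^{-D}+C^De^{-L/2}\big)\le CGe^{-D}$$
for small $c_3$. Finally, $G\le Ce^{D/2}$ for $|\zeta|\le c\sqrt{bD}$, and $\sqrt{bD}\asymp N$. $\square$

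The next lemma converts agreement at low frequencies into agreement of values. It uses the standard doubly robust identity, whose remainder is a product of two errors.

**Lemma 3** *Consider two instances with the same loadings and with latent laws $P,P'$ on $\mathbb B$. Suppose that both satisfy Assumption 2(ii) with some fixed constant. If the measures*
$$P-P',\qquad a_qP-a'_qP',\qquad a_qf_qP-a'_qf'_qP'\tag9$$
*satisfy (6) for all $q$, then the two values of every policy differ by at most $CN^{-s}$.*

*Proof.* Let $F$ be holomorphic and bounded by $M$ on a neighborhood of the tube $|\operatorname{Im}x|\le r$, where $r\le1$. Put $\chi(x)=\prod_i\cosh x_i$. Shifting the contour bounds the Fourier transform of $F/\chi$ by $CMe^{-r|\xi|}$. Each function $\chi(x)e^{i\xi\cdot x}$ with $|\xi|\le cN$ is an average of exponentials covered by (6). Fourier inversion therefore gives, for each measure $\mu$ in (9),
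$$\Big|\int F\,d\mu\Big|\le CMr^{-m}(e^{-c\Lambda}+e^{-crN}).\tag{10}$$

Round the policy to an $N^{-s}$-net of $\mathbb Q$ with $O(N^{ps})$ points. This changes both values by $O(N^{-s})$. Fix a net point $q$, drop it from the notation, and put $\phi(x)=\sum_z\mathbb P(d(z)=q)k_z(x)$. For $|y|\le1$,
$$|\phi(x+iy)|\le\prod_j\frac1{\cos(v_j\cdot y)}\le e^{b|y|^2}.$$

Let $w=1/a$ and $w'=1/a'$, and let $\varepsilon$ be a small constant. Fix an even real Schwartz kernel whose Fourier transform equals one near zero and has compact support. A bar denotes convolution with this kernel at scale $1/(\varepsilon N)$. All moments of the kernel of positive order vanish, so
$$\|f-\bar f\|_\infty\le CN^{-\alpha},\qquad\|w-\bar w\|_\infty\le CN^{-\beta},$$
and likewise with primes. The smoothed functions are entire and bounded by $Ce^{C\varepsilon N|\operatorname{Im}x|}$, with $C$ independent of $\varepsilon$.

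Take $r=\varepsilon\Lambda/N$. Then $br^2\le\varepsilon^2\Lambda$ and $r\ge\varepsilon/\sqrt b$. If $F$ is $\phi$ times at most two smoothed functions, we may take $M=Ce^{C\varepsilon^2\Lambda}$. For small $\varepsilon$, the bound (10) is then at most $\tau:=Cb^{m/2}e^{-c\Lambda}$. Since $\Lambda\ge C_0\log b$ and $N\le\max(b,\Lambda)$, we have $\tau\le N^{-2s(p+1)}$.

Write $\langle F\rangle=\int\phi F\,dP$, $\langle F\rangle'=\int\phi F\,dP'$ and $M_q=\langle1\rangle+\langle1\rangle'$. Let $(g,\gamma)$ be $(f,\alpha)$ or $(w,\beta)$, and put $\Delta=\bar g-\bar g'$. Since $ag$ equals $af$ or $1$, the preceding bound gives
$$\langle a'(g'-\bar g)\Delta\rangle'=\langle a(g-\bar g)\Delta\rangle+O(\tau),\qquad X:=\langle a'\Delta^2\rangle'=\langle a\Delta^2\rangle+O(\tau).$$
Substitute $g'-\bar g=(g'-\bar g')-\Delta$ and use Cauchy–Schwarz. This gives $X\le CN^{-\gamma}\sqrt{M_q(X+C\tau)}+C\tau$, and hence
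$$\langle a'(g'-\bar g)^2\rangle'\le C(M_qN^{-2\gamma}+\tau).\tag{11}$$

Now use the identity
$$f=\big[\bar f+\bar wa(f-\bar f)\big]+a(w-\bar w)(f-\bar f).$$
It also holds with $(f',a',w')$ in place of $(f,a,w)$ and the same $\bar f,\bar w$. The bracketed terms have equal integrals up to $O(\tau)$. The unprimed remainder is $O(N^{-s})$ pointwise, and the primed remainder is controlled by (11) and Cauchy–Schwarz. Thus
$$|\langle f\rangle-\langle f'\rangle'|\le C(M_qN^{-s}+\sqrt\tau).$$
Sum over the net, using $\sum_qM_q=2$. $\square$

The last lemma removes the need to know the loadings.

**Lemma 4** *Let $\theta,\theta'\in\Theta$, where $V$ satisfies Definition 1(i). Suppose that their laws of $z$ are within $e^{-L}$ in $L^1$, with $L\le bR$. Let $S_0$ be a basis for $V$, and put $A=V'_{S_0}V_{S_0}^{-1}$. Then $\max_j|v'_j-Av_j|\le e^{-cL}$ and $\|A\|,\|A^{-1}\|\le C$.*

*Proof.* Clearly $\|A\|\le C$. Put $\ell_j=v_j/\sqrt b$ and $t_z=\sum z_j\ell_j$, and similarly with primes. Let $\epsilon=\sum_j|\ell'_j-A\ell_j|$.

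**Step 1: an equation linking the two instances.** The probability of $z$ is $2^{-b}b^{-m/2}F(t_z)$, where
$$F(t)=\int_{\sqrt b\,\mathbb X}e^{t\cdot y-\psi(y/\sqrt b)}\rho(y/\sqrt b)\,dy.$$
Define $F'$ in the same way from $\theta'$. We have $c|y|^2\le\psi(y/\sqrt b)\le|y|^2/2$. So both functions are entire and bounded by $Ce^{C|t|^2}$, and their Hessians are at least $cI$ on any fixed real ball.

By Markov's inequality,
$$|F(t_z)-F'(t'_z)|\le e^{-L/2}\tag{12}$$
for all but a fraction $b^{m/2}e^{-L/2}$ of the patterns. Take one pattern for each point in Definition 1(i). Discard those within Hamming distance two of a failure of (12). Using Chebyshev's inequality, also discard those with $|t_z|$ or $|t'_z|$ above a large constant. At least $\sigma2^{b-1}$ remain.

Choose two bases for $V'$, disjoint from each other and from $S_0$, and let $S$ be either one. Keep a set $\mathcal Z$ of $c2^b$ remaining patterns that agree on $S$. After relabeling signs in both instances, they equal $-1$ on $S$. Let $\mathcal Z^+$ consist of the patterns obtained from $\mathcal Z$ by at most one flip outside $S$. Define
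$$\Gamma(t)=\tfrac{\sqrt b}2(V'_S)^{-\top}\big(F(t+2\ell_j)-F(t)\big)_{j\in S},$$
$$\Gamma'(t)=\tfrac{\sqrt b}2(V'_S)^{-\top}\big(F'(t+2\ell'_j)-F'(t)\big)_{j\in S}.$$
Both maps are entire and bounded by $Ce^{C|t|^2}$. By (12),
$$|\Gamma(t_z)-\Gamma'(t'_z)|\le\delta:=e^{-L/3}\qquad(z\in\mathcal Z^+).\tag{13}$$
On bounded sets, the Jacobian $J$ of $\Gamma'$ equals $\nabla^2F'+O(b^{-1/2})$. Fix a real ball of large constant radius containing all real arguments used below. On this ball $\|J^{-1}\|\le C$ and $|\Gamma'(t)-\Gamma'(\tilde t)|\ge c|t-\tilde t|$.

**Step 2: constant increments force a linear relation.** Let $\Phi$ be bounded on a real ball with center $t_0$. Suppose that for each $k\notin S$, with one choice of sign,
$$H_k(t)=\Phi(t\pm2\ell_k)-\Phi(t)\mp2\ell'_k\tag{14}$$
has norm at most $\tau$ within a constant distance of $t_0$. We claim that $|\ell'_k-A\ell_k|\le C\tau$ for all $k\notin S$.

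Write $\ell_k=\sum_{j\in S_0}w_j\ell_j$ with $|w_j|\le C$, so that $A\ell_k=\sum w_j\ell'_j$. Visit the points
$$t_0+2\Big(i\ell_k-\sum_j\lfloor iw_j\rfloor\ell_j\Big),\qquad i=0,1,2,\dots$$
Consecutive points are joined by $O(1)$ steps $\pm2\ell_j$ with $j\in S_0\cup\{k\}$, and the path stays within $C/\sqrt b$ of $t_0$. Summing the increments of $\Phi$ gives
$$\Big|i\ell'_k-\sum_j\lfloor iw_j\rfloor\ell'_j\Big|\le\sup|\Phi|+Ci\tau.$$
Divide by $i$ and let $i\to\infty$ to prove the claim. If the hypothesis holds for both choices of $S$, then $\epsilon\le Cb\tau$.

**Step 3: a first bound.** Let $z_0\in\mathcal Z$. By (13) and the inverse function theorem at $t'_{z_0}$, the map $\Phi=(\Gamma')^{-1}\circ\Gamma$ is holomorphic and bounded on a complex ball $B(t_{z_0},2\varrho)$. Here $\varrho>0$ is a constant independent of $z_0$, and $\Phi$ is real at real points. By Step 1, $|\Phi(t_z)-t'_z|\le C\delta$ whenever $z\in\mathcal Z^+$ and $t_z$ lies in this ball.

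Given $r_0\le\varrho/2$, choose $z_0$ by pigeonhole so that $cr_0^m2^b$ members of $\mathcal Z$ have $|t_z-t_{z_0}|\le r_0$. For each $k\notin S$, half of them share the sign $z_k$. At these points the corresponding function (14) is $O(\delta)$. Lemma 1 applies to each of its coordinates, with $K=r_0R/\sigma$ and with $\eta$ independent of $r_0$. It gives
$$|H_k|\le C\,C_\eta^D\big(\delta+(r_0/\varrho)^D\big)\qquad\text{on }B(t_{z_0},r_0).$$
Take $r_0=\varrho/(eC_\eta)$ and $D=\lfloor c\min(L,R)\rfloor$. Step 2 yields
$$\epsilon\le e^{-c_4\min(L,R)},\tag{15}$$
where we may assume $c_4\le1/6$. This suffices if $L\le R$.

**Step 4: a Newton step for $R\le L\le bR$.** Now use
$$\Phi(t)=At+J(At)^{-1}\big(\Gamma(t)-\Gamma'(At)\big).$$
We have $|t'_z-At_z|\le\epsilon$. Expanding $\Gamma'$ at $At_z$ in (13) gives $|\Phi(t_z)-t'_z|\le C(\delta+\epsilon^2)$ on $\mathcal Z^+$. Hence each $H_k$, with a suitable sign, is $O(\delta+\epsilon^2)$ at half of the points $t_z$ with $z\in\mathcal Z$.

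The product $H_k(t)\det J(At)\det J(A(t\pm2\ell_k))$ is entire and bounded by $Ce^{C|t|^2}$. Apply Lemma 1 to it with $t_0=0$, constant $r=r_0$, $D=\lfloor c_5R\rfloor$ and $\varrho=\sqrt D$. The determinants are bounded away from zero at the real points concerned, so Step 2 gives
$$\epsilon\le Cb\,C^D\big(\delta+\epsilon^2+D^{-D/2}\big).$$
Choose $c_5$ so that $CbC^D\le\frac12e^{c_4R}$. By (15), the term in $\epsilon^2$ can be absorbed on the left. Since $D\log D\ge cbR$, we obtain
$$\epsilon\le e^{R/6}(e^{-L/3}+D^{-D/2})\le e^{-cL}.$$

In all cases $|v'_j-Av_j|\le\sqrt b\,\epsilon\le e^{-cL}$. Finally, $\kappa b\le|V'^\top w|^2\le2b|A^\top w|^2+1$ for unit vectors $w$, so $\|A^{-1}\|\le C$. $\square$

*Proof of Theorem 3.* In case (a), replace $V'$ by $AV$. By Lemma 4 and (4), this changes $\mathsf P_{\theta'}$ and all policy values by at most $e^{-cL}\le N^{-s}$. Then substitute $x=A^\top x'$ in the second instance. It now has loadings $V$ and latent support in a ball $\mathbb B$, and it satisfies Assumption 2(ii) with a different constant. In case (b) no change is needed.

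Let $\delta(q)$ be the sum over $(z,u)$ of the absolute difference between the two densities of $(z,q,u)$. This function is bounded and $C$-Lipschitz, so
$$c\,\delta(q)^{p+1}\le\int\delta\,d\lambda\le e^{-cL}.$$
Thus every measure in (9) satisfies the hypothesis of Lemma 2 with $cL$ in place of $L$. Lemma 3 completes the proof. $\square$

*Proof of Theorem 4.* The lower bound is Theorem 2. For the upper bound, write $\epsilon=\epsilon_n$. Since $n\ge b^C$, we may assume $b\le1/\epsilon$.

Partition $\mathbb X$ into cubes of diameter at most $c\epsilon/b$, and $\mathbb Q$ into $O(\epsilon^{-p})$ pieces of diameter at most $c\epsilon$. By (4), $\mathsf P_\theta$ is determined to $L^1$ error $\epsilon$ by the following data:

- the entries of $V$, to precision $c\epsilon/b$;
- the integrals of $a_q\rho$ and $a_qf_q\rho$ over each cube, at one $q$ per piece, to precision $c\epsilon(\epsilon/b)^m$.

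Therefore $\log|\mathcal A|\le C(b/\epsilon)^{m+p+1}\le Cn\epsilon^4$.

The minimum distance estimate satisfies
$$\|\mathsf P_{\hat\theta}-\mathsf P_\theta\|_1\le3\epsilon+4\max_{E\in\mathcal A}|\mathsf P_n(E)-\mathsf P_\theta(E)|$$
(Devroye & Lugosi, 2001, Theorem 6.3). By Hoeffding's inequality, the right side is at most $7\epsilon$ except with probability $2|\mathcal A|e^{-2n\epsilon^2}\le\epsilon$.

Since $\hat d$ is optimal for $\hat\theta$, its regret is at most $2\sup_d|U_\theta(d)-U_{\hat\theta}(d)|$. Apply Theorem 3(a) with $L=\min\{\log(1/(7\epsilon)),bR\}$. The expected regret is at most $CN^{-s}+\epsilon\le CN^{-s}$, and $N\asymp\min\{N_b(\log n),R\}$. $\square$

*Proof of Theorem 5.* (a) Run the method over $\Theta(V)$ and use Theorem 3(b). If $V$ has $m$ distinct columns, then $|\Sigma(V)|\le(b+1)^m$, and Theorem 2 gives the matching lower bound.

(b) The proof of Theorem 2 is unchanged, because masking cannot increase total variation and the comparison policies there are constant.

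For the upper bound, run both steps with the masked laws. Masking does not increase covering numbers, and a policy that sees $z_O$ is a randomized policy of $z$. Let $\delta_O$ be the $L^1$ distance between the laws of $(z_O,q,u)$ under $\theta$ and $\theta'$. It suffices to prove the conclusion of Theorem 3(a) assuming only $\mathbb E\delta_O\le e^{-L}$.

If $L\ge2b\log(1/\omega)$, then $\delta_{[b]}\le\omega^{-b}e^{-L}\le e^{-L/2}$, and Theorem 3 applies.

Otherwise, reduce $L$ by a constant factor so that $L\le\omega b/2$. For each $k$ we have $\mathbb E\delta_{O\cup\{k\}}\le e^{-L}/\omega$. By the inequalities of Markov and Chebyshev, some set $O$ has all of the following properties:

- $V_O$ satisfies Definition 1(i), and $|O|\ge\omega b/2$;
- both $V_OV_O^\top$ and $V'_OV_O'^\top$ are at least $\omega\kappa bI/2$;
- $\delta_{O\cup\{k\}}\le e^{-L/2}$ for every $k$.

Each submatrix $V_{O\cup\{k\}}$ satisfies Definition 1(i) with $\sigma/2$. Apply Lemma 4 to these submatrices with one common basis $S_0\subset O$. This gives a single matrix $A$ with $|v'_k-Av_k|\le e^{-cL}$ for all $k$.

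Align the instances as in the proof of Theorem 3. Lemma 2, applied to the columns in $O$ with $cL\le|O|$, gives (6) for the measures (9), because $N_{|O|}(cL)\asymp N_b(L)$. Lemma 3 completes the proof. $\square$
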